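# On the Closures of Disjunctive and Quantile Cuts for Chance-Constrained Covering Problems with Finite Support: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance-constrained linear covering problems with finitely many scenarios, nonnegative data, and nonnegative continuous variables. For this class, Cattaruzza, Labbé, Petris, Roland, and Schmidt showed that the simple-disjunctive closure equals the quantile closure and contains the multi-disjunctive closure, sometimes strictly. We give a short and self-contained proof. A single chain of equivalences yields both directions of the equality. Its only nontrivial step follows by minimizing a sum of squares over a simplex. Unequal probabilities, zero coefficients, and infeasible scenarios need no separate treatment.

*2020 Mathematics Subject Classification.* 90C11, 90C15, 90C57.

*Key words and phrases.* Chance constraints, Covering problems, Disjunctive cuts, Quantile cuts, Closures.

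## 1. Introduction

A chance-constrained problem asks for a cheapest decision that satisfies a random system of constraints with probability at least $1-\tau$, where $\tau\in(0,1)$ is given. We are concerned with the *chance-constrained covering-type linear optimization problem* (CCCOP)

$$
\min_{x\in\mathbb R^n_{\ge0}}\ c^\top x\quad\text{s.t.}\quad p\big(\{s\in\mathcal S: A^sx\ge\mathbb 1\}\big)\ge1-\tau. \tag{1}
$$

Here, $\mathcal S$ is a finite set of scenarios. Scenario $s$ has a matrix $A^s\in\mathbb R^{m\times n}_{\ge0}$ and a probability $p^s\ge0$. We write $p(T)=\sum_{s\in T}p^s$, so that $p(\mathcal S)=1$. As in [4], general nonnegative right-hand sides are reduced to the all-ones vector $\mathbb 1$ by deleting trivial rows and scaling the others.

Vectors are compared componentwise, and $e_j$ is the $j$th unit vector. We set $\Lambda^m=\{\lambda\in\mathbb R^m_{\ge0}:\mathbb 1^\top\lambda=1\}$, and $\Lambda^{m,\mathcal S}$ is the set of families $(\lambda^s)_{s\in\mathcal S}$ with all $\lambda^s\in\Lambda^m$.

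**Outline and Contributions.** Our contribution is a simpler proof of the closure theorem of Cattaruzza et al. [4, Proposition 7], which we regard as the main theorem of their paper. Section 2 compares it with the earlier proof and credits its ingredients. Section 3 defines the three families of cuts involved, and Section 4 contains the entire proof. We conclude in Section 5. Appendix A shows that the one lemma we use is itself a consequence of the theorem.

## 2. Literature Review

Quantile cuts are investigated in [7, 8, 10]. In [10], their closure is described by convex hulls of unions of scenario sets, assuming a compact deterministic feasible set. Taking coefficientwise maxima to obtain a cut from a disjunction is a basic principle of disjunctive programming [1]. The equality of the simple-disjunctive and the quantile closure is due to [8] for equiprobable scenarios with one row each. The multi-disjunctive inequalities and the theorem for Problem (1) are due to [4]. All our comparisons refer to the version of [4] dated May 26, 2025; the text of its later revision was not available to us.

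The proof of the equality in [4] has four parts:

1. Strong duality gives a lemma that replaces each scenario by a one-row surrogate problem.
2. The scenarios are sorted to locate the quantile.
3. A formula for the convex hull of a union of one-row covering sets, used without proof, gives one inclusion.
4. The explicit solution of a one-row linear problem gives the other inclusion.

As written, the first part needs positive and finite optimal values, and the quantile index in the second presupposes equal probabilities. Both points can be repaired with some extra care.

We instead normalize the right-hand side of a cut to $1$ and ask which coefficient vectors are admissible. This question is answered by equivalences, so the sorting, the convex hull formula, and the separate converse all disappear. The duality theorem and the surrogate lemma are together replaced by Lemma 1, which we prove directly.

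Lemma 1 is not new. It is a variant of Farkas' lemma and of Ville's theorem (see [9]), and it is the usual description of a blocking polyhedron [6]. Obtaining a certificate from a least-squares residual is also a known device; see [5]. Squared positive parts are used for matrix games in [2], and a related minimax argument, following Nikaidô, appears in [3]. Finally, our treatment of the multi-disjunctive closure spells out an observation of [4], and our example is a three-variable version of their four-variable one.

## 3. Valid Inequalities

We only need the definitions of the following cuts, which are those of [4]. The *closure* of a family of cuts is the set of all $x\in\mathbb R^n_{\ge0}$ that satisfy every cut in the family.

### 3.1. Multi- and Simple-Disjunctive Inequalities

Let $\lambda\in\Lambda^{m,\mathcal S}$ and $T\subseteq\mathcal S$ with $p(T)>\tau$. The associated *multi-disjunctive inequality* is

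$$
\sum_{i=1}^nV_i(\lambda,T)\,x_i\ge p(T)-\tau, \tag{2}
$$

where

$$
V_i(\lambda,T)=\max_w\Big\{\sum_{s\in T}w^s(\lambda^s)^\top A^s_{\cdot i}\ :\ \sum_{s\in T}w^s=p(T)-\tau,\ \ 0\le w^s\le p^s,\ s\in T\Big\}.
$$

The closure of these inequalities is denoted by $\text{multi-}\mathcal D$.

A set $T\subseteq\mathcal S$ is *critical* if it is inclusionwise minimal with $p(T)>\tau$. Let $\mathcal C$ be the family of critical sets. For $T\in\mathcal C$ and $\lambda\in\Lambda^{m,\mathcal S}$, the *simple-disjunctive cut* is

$$
v(\lambda,T)^\top x\ge1,\qquad v(\lambda,T)=\max_{s\in T}\,(A^s)^\top\lambda^s, \tag{3}
$$

with the maximum taken componentwise. The closure of these cuts is denoted by $\text{simple-}\mathcal D$.

### 3.2. Quantile Cuts

For $\alpha\in\mathbb R^n_{\ge0}$, let

$$
\begin{aligned}
\beta^s_\alpha&=\inf\{\alpha^\top x: A^sx\ge\mathbb 1,\ x\ge0\},\\
\beta_\alpha&=\inf\big\{q\in\mathbb R: p(\{s:\beta^s_\alpha\le q\})\ge1-\tau\big\},
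\end{aligned}
$$

where $\inf\emptyset=+\infty$. The *quantile cut* in direction $\alpha$ is $\alpha^\top x\ge\beta_\alpha$. The closure of the quantile cuts is denoted by $\mathcal M$.

## 4. Closures for the CCCOP

We begin with a single scenario.

**Lemma 1.** *Let $A\in\mathbb R^{m\times n}_{\ge0}$ and $\alpha\in\mathbb R^n_{\ge0}$. Then $\alpha^\top x\ge1$ holds for all $x\in P=\{x\ge0:Ax\ge\mathbb 1\}$ if and only if $\alpha\ge A^\top\lambda$ for some $\lambda\in\Lambda^m$.*

*Proof.* If such a $\lambda$ exists, then $\alpha^\top x\ge\lambda^\top Ax\ge1$ for all $x\in P$.

Suppose that none exists. Let $\lambda$ minimize $\|(A^\top\lambda-\alpha)_+\|_2^2$ over the compact set $\Lambda^m$, where $(\cdot)_+$ is the componentwise positive part. Then $z=(A^\top\lambda-\alpha)_+$ is nonzero, and the gradient of the objective at $\lambda$ is $2Az$. Moving from $\lambda$ toward $e_j$ cannot decrease the objective, so $(e_j-\lambda)^\top Az\ge0$ for every $j$. Thus $Az\ge\mu\mathbb 1$, where

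$$
\mu=\lambda^\top Az=\alpha^\top z+\|z\|_2^2>\alpha^\top z\ge0.
$$

Hence $x=z/\mu$ lies in $P$ and has $\alpha^\top x<1$. □

**Proposition 1** ([4, Proposition 7]). *Every instance of Problem (1) satisfies*

$$
\text{multi-}\mathcal D\subseteq\text{simple-}\mathcal D=\mathcal M,
$$

*and the inclusion is strict for some instances.*

*Proof.* We start with the equality. For every $\alpha\ge0$,

$$
\begin{aligned}
\beta_\alpha\ge1
&\iff p(\{s:\beta^s_\alpha\ge1\})>\tau\\
&\iff \text{there is a } T\in\mathcal C\text{ with }\beta^s_\alpha\ge1\text{ for all }s\in T\\
&\iff \alpha\ge v(\lambda,T)\text{ for some }T\in\mathcal C\text{ and }\lambda\in\Lambda^{m,\mathcal S}.
\end{aligned}\tag{4}
$$

The first line holds because, $\mathcal S$ being finite, $\beta_\alpha<1$ means $p(\{s:\beta^s_\alpha<1\})\ge1-\tau$. The second holds because a set has probability greater than $\tau$ exactly if it contains a critical set. The third is Lemma 1, applied to each $s\in T$.

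A point $x\ge0$ lies outside $\mathcal M$ exactly if $\alpha^\top x<t\le\beta_\alpha$ for some $\alpha\ge0$ and some real $t>0$. Since $\beta_{\alpha/t}=\beta_\alpha/t$, we may take $t=1$. By (4), and because $x$ and all $v(\lambda,T)$ are nonnegative,

$$
\begin{aligned}
x\notin\mathcal M
&\iff \alpha^\top x<1\text{ for some }T\in\mathcal C,\ \lambda\in\Lambda^{m,\mathcal S},\ \alpha\ge v(\lambda,T)\\
&\iff v(\lambda,T)^\top x<1\text{ for some }T\in\mathcal C,\ \lambda\in\Lambda^{m,\mathcal S}.
\end{aligned}
$$

This proves $\mathcal M=\text{simple-}\mathcal D$.

For the inclusion, let $T\in\mathcal C$. Minimality gives $0<p(T)-\tau\le p^s$ for all $s\in T$, so the bounds $w^s\le p^s$ in the definition of $V_i$ are redundant. Therefore $V_i(\lambda,T)=(p(T)-\tau)\,v_i(\lambda,T)$, and each cut (3) is a positive multiple of an inequality (2).

For strictness, take $n=3$, $m=1$, $\mathcal S=\{1,2,3\}$, and $p^1=p^2=p^3=\tau=1/3$. Let scenario $s$ require $x_s\ge1$. The critical sets are the pairs, so the cuts (3) are $x_i+x_j\ge1$ for $i\ne j$. The point $(\frac12,\frac12,\frac12)$ satisfies all of them. It violates Inequality (2) for $T=\mathcal S$, which reads $\frac13(x_1+x_2+x_3)\ge\frac23$. □

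## 5. Conclusion

For Problem (1), the equality of the two closures comes from the description (4): a nonnegative vector has quantile value at least $1$ exactly if it lies above the coefficient vector of a simple-disjunctive cut. The only analytic facts used are that a continuous function attains its minimum on a simplex and that derivatives in feasible directions are nonnegative at a minimizer.

## References

[1] E. Balas. "Disjunctive programming." In: *Annals of Discrete Mathematics* 5 (1979), pp. 3–51.

[2] G. W. Brown and J. von Neumann. "Solutions of games by differential equations." In: *Contributions to the Theory of Games I*. Annals of Mathematics Studies 24. Princeton University Press, 1950, pp. 73–79.

[3] J. Calder. *An Elementary Proof of a Minimax Theorem*. 2025. arXiv:2511.19416.

[4] D. Cattaruzza, M. Labbé, M. Petris, M. Roland, and M. Schmidt. *On Multidimensional Disjunctive Inequalities for Chance-Constrained Stochastic Problems with Finite Support*. Preprint, Optimization Online, May 26, 2025. Later revised as *On Multi-Disjunctive Valid Inequalities for Chance-Constrained Stochastic Problems with Finite Support*.

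[5] A. Dax. "An elementary proof of Farkas' lemma." In: *SIAM Review* 39.3 (1997), pp. 503–507.

[6] D. R. Fulkerson. "Blocking and anti-blocking pairs of polyhedra." In: *Mathematical Programming* 1 (1971), pp. 168–194.

[7] J. Luedtke. "A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support." In: *Mathematical Programming* 146 (2014), pp. 219–244.

[8] F. Qiu, S. Ahmed, S. S. Dey, and L. A. Wolsey. "Covering linear programming with violations." In: *INFORMS Journal on Computing* 26.3 (2014), pp. 531–546.

[9] B. von Stengel. *Zero-Sum Games and Linear Programming Duality*. 2022. arXiv:2205.11196.

[10] W. Xie and S. Ahmed. "On quantile cuts and their closure for chance constrained optimization problems." In: *Mathematical Programming* 172 (2018), pp. 621–646.

## Appendix A. On the Role of Lemma 1

This appendix is not needed for the proof. It shows that the closure equality implies the nontrivial direction of Lemma 1, so any proof of Proposition 1 also yields this theorem of the alternative.

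Let $A$, $\alpha$, and $P$ be as in Lemma 1, and suppose that $\alpha^\top x\ge1$ on $P$. If $\alpha=0$, then $P$ is empty. Hence some row $j$ of $A$ is zero, and $\lambda=e_j$ works.

Otherwise, take two scenarios with $p^1=p^2=\tau=1/2$, $A^1=A$, and $A^2=\mathbb 1\alpha^\top$. Then $\beta_\alpha\ge1$, the only critical set is $\mathcal S$, and

$$
v(\lambda,\mathcal S)=\max\{A^\top\lambda^1,\alpha\}\ge\alpha.
$$

Let $\lambda$ minimize $v(\lambda,\mathcal S)^\top\mathbb 1$ over $\Lambda^{m,\mathcal S}$, and let $\theta>0$ be the minimum value. Then $\mathbb 1/\theta\in\text{simple-}\mathcal D=\mathcal M$, which gives $\alpha^\top\mathbb 1\ge\theta=v(\lambda,\mathcal S)^\top\mathbb 1$. It follows that $v(\lambda,\mathcal S)=\alpha$, that is, $A^\top\lambda^1\le\alpha$.
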